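# Size-Independent Transients in Distributed Feedback Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback optimisation controller is designed as a gradient flow, but it runs on robots that lag behind their references. We determine how far the worst robot of a large swarm can stray as a result. Let $\delta$ be the ratio of the local rate of the optimiser to the rate of the low-level controllers. On a fixed graph, and for $\delta$ below an absolute constant, every robot stays for all time within $C\delta R$ of the ideal flow, where $R$ is the largest initial error of a single robot. The constant $C$ does not depend on the number of robots, on the graph, which may be directed, or on the conditioning of the cost. The robots may be heterogeneous and nonlinear, and only their positions need to be stable. The bound is global for quadratic formation costs. For a class of non-convex costs it holds in a region whose radius is independent of the swarm size. On switching undirected graphs no such bound exists: the worst-case amplification for $N\ge1/\delta$ robots is $N^{\Theta(\delta/\ln(1/\delta))}$, and unicycles attain it.

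## I. Introduction

*Feedback optimisation* connects an optimisation algorithm to a stable plant, so that measurements take the place of a model [2]. Terpin, Fricker, Perez, Hudoba de Badyn and Dörfler [1] used it to bring a swarm of unicycles into formation around a target. Each robot integrates its own component of the gradient and passes the result to a position controller. In their simulations the formation assembles early and then travels as a whole. They left the quantitative description of this transient open.

Collisions, loss of visibility and saturation occur during the transient, and they occur to individual robots. A useful description must therefore bound the worst robot, at all times, with constants that do not grow with the swarm. This paper proves such a bound and shows where it ceases to hold.

Convergence for small gains is well understood [3], also for distributed schemes with non-convex costs [4], and in some cases no timescale separation is needed [5]. Tikhonov's theorem on the infinite interval [6, Ch. 11] approximates the transient, and contraction theory gives explicit estimates [7]. Their constants involve the stability margin of the gradient flow. Euclidean estimates also lose a factor $\sqrt N$ when they are applied to one robot. Transient constraints can be enforced by barrier functions [8], at the price of a different controller.

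Size-independent bounds in the maximum norm are studied under the name of string stability [9]. For heterogeneous nonlinear networks, the results known to us rest on strict contraction or strict small-gain conditions [10]–[12]. Formation control lies on the boundary of these conditions, because the formation term is invariant under translations. In the notation of Section II, a row-dominance argument requires $\delta$ to be of order $\gamma_2/\gamma_1$ or smaller. However, [1] takes $\gamma_2\ll\gamma_1\lambda_2$ to obtain the right formation, and the algebraic connectivity $\lambda_2$ can be of order $N^{-2}$. Boundary cases have been treated when there is algebraic structure, as in chains of identical linear systems [13], [14], or in closed loops designed to factor into first-order consensus systems [15].

We make three contributions. First, we prove a singular perturbation estimate in the maximum norm whose constants are absolute. It needs no stability margin, symmetry or homogeneity. Second, we deduce convergence on the timescale of the ideal flow, a region of attraction of size-independent radius, a disturbance bound, and an explicit description of the transient observed in [1]. Third, we find the order of the amplification exponent on switching undirected graphs. There the transient is bounded uniformly in $N$ exactly when $\delta=O(\ln\ln N/\ln N)$.

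The method borrows from parabolic regularity theory. We use Morrey-type norms as Campanato does [16], treat quadratic terms by Carleson norms as in [17], [18], and use Marchaud's second-difference argument [19]. On an arbitrary graph there is no uniform Poincaré inequality or spatial regularity. We therefore work only with regularity in time, which comes from the Poisson clock of the random walk. The large-exponent Lyapunov function for switching graphs is in the spirit of $L^p$-dissipativity [20].

Section II describes the model, Section III contains the results, and Section IV illustrates their scope.

### A. Notation

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. For a stacked vector $x=(x_i)_{i\in\mathcal V}$ with $x_i\in\mathbb R^n$, we write $|x|$ for the vector with entries $|x_i|$, and $x\cdot y$ for the vector with entries $x_i^Ty_i$. Products, powers and inequalities of such vectors are entrywise. We set
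$$\|x\|=\max_i|x_i|,\qquad \operatorname{rad}(x)=\min_{p\in\mathbb R^n}\max_i|x_i-p|.$$
A matrix indexed by $\mathcal V$ acts by $(Ax)_i=\sum_jA_{ij}x_j$. The Jacobian of $f$ is $\mathbb Jf$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### B. Graph theory preliminaries

A weighted directed graph on a finite set $\mathcal V$ is given by weights $a_{ij}\ge0$ for $i\ne j$. Its Laplacian is $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Suppose that $\sum_ja_{ij}\le1$ for every $i$. Then $P=I-L$ is row-stochastic, and so is
$$H_t=e^{-tL}=\sum_{j\ge0}\pi_j(t)P^j,\qquad \pi_j(t)=e^{-t}t^j/j!.$$
Define $|Dx|_i=\big(\sum_jP_{ij}|x_j-x_i|^2\big)^{1/2}$. The inequalities of Jensen and Minkowski give
$$|H_tx|^2\le H_t|x|^2,\qquad |Lx|\le|Dx|\le|x|+(P|x|^2)^{1/2}.\tag{1}$$
Differentiating the series gives $LH_t=\sum_j(1-j/t)\pi_j(t)P^j$. Since $\sum_j(1-j/t)^2\pi_j(t)=1/t$, the Cauchy–Schwarz inequality yields
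$$|LH_tx|^2\le t^{-1}H_t|x|^2.\tag{2}$$

## II. Problem Statement

Agent $i$ has a position $r_i\in\mathbb R^n$, a reference $u_i\in\mathbb R^n$ and a *lag* $\xi_i=u_i-r_i$. We make no assumption on the rest of its state.

**Assumption II.1.** The positions are continuous in time. There are $M\ge1$, $k>0$ and a non-increasing function $m\colon[0,\infty)\to[0,\infty)$ such that, for all $i$ and $t$,
$$|\xi_i(t)|\le m(t)+M\int_0^te^{-k(t-s)}|\dot u_i(s)|\,ds.\tag{3}$$

Typically $m(t)=m_0e^{-kt}+\nu$, where $m_0$ accounts for the initial lag and $\nu$ for bounded disturbances in the low-level loop. The agents may be different, nonlinear and time-varying.

The robots of [1] are planar unicycles with the control law
$$\begin{aligned}\dot r_i&=v_i(\cos\theta_i,\sin\theta_i)^T,&v_i&=k_i|\xi_i|\cos\phi_i,\\ \dot\theta_i&=\omega_i,&\omega_i&=k_i(1+\cos\phi_i)\sin\phi_i,\end{aligned}\tag{4}$$
where $\phi_i=\arg\xi_i-\theta_i$. At $\xi_i=0$ we set $v_i=0$ and allow any $\omega_i\in[-2k_i,2k_i]$. This defines an upper semicontinuous differential inclusion with compact convex values, so absolutely continuous solutions exist. Our upper bounds hold for all of them.

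**Lemma II.1.** *Unicycles (4) with $k_i\ge k$ satisfy Assumption II.1 with $M=11$ and $m(t)=11\|\xi(0)\|e^{-kt}$.*

*Proof.* See Appendix A. ∎

The cost in [1], for a connected undirected graph $G=(\mathcal V,\mathcal E)$ with $N$ nodes and a target $\tau$, is
$$\Phi(r)=\frac{\gamma_1}2\sum_{(i,j)\in\mathcal E}|r_i-r_j-d_{ij}|^2+\frac{\gamma_2}2\sum_i|r_i-\tau|^2,\tag{5}$$
and the controller is $\dot u=-\epsilon\nabla\Phi(r)$.

More generally, consider a cost $\sum\Phi_{ij}(r_i-r_j)+\sum\Phi_i(r_i)$ with a critical point $\tilde r$. From now on we measure $u_i$ and $r_i$ from $\tilde r_i$. We regard each $\Phi_i$ as an edge to a virtual agent $0$, which has no neighbours of its own and rests at $u_0=r_0=0$. After subtracting from each gradient term its value at $\tilde r$, the controller takes the form
$$\dot u_i=F_i(r):=\sum_ja_{ij}f_{ij}(r_j-r_i),\qquad f_{ij}(0)=0.\tag{6}$$
We study (6) without requiring symmetry, so directed graphs and individual gains are included.

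**Assumption II.2.** The weights satisfy $a_{ij}\ge0$ and $\sum_ja_{ij}\le\ell$ for some $\ell>0$. There is $\eta\ge0$ such that each $f_{ij}$ is $C^1$ on $\{\zeta:\eta|\zeta|\le1\}$, and $\mathbb Jf_{ij}(\zeta)-I$ has operator norm at most $\eta|\zeta|$ there.

For (5) this holds with $\eta=0$ and $\ell=\epsilon(\gamma_1d_{\max}+\gamma_2)$, where $d_{\max}$ is the maximum degree. It also holds for smooth non-convex terms whose Hessians at $\tilde r$ are positive multiples of the identity. For $n=1$ this only asks for positive second derivatives. The number $\eta$ is determined by the individual terms and does not involve $N$.

We compare the closed loop with the *ideal flow*
$$\dot z=F(z),\qquad z(0)=u(0),$$
and measure timescale separation by the local quantity
$$\delta=M\ell/k.$$

*Remark.* The Lyapunov function behind Lemma II.1 depends on the heading. This cannot be avoided. Since $\dot r_i=0$ when $\phi_i=\pm\pi/2$, no function of $(r,u)$ alone decreases strictly in the way postulated in [1, Assumption III.1]. We do not use the convergence results of [1].

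## III. Closed Loop Analysis

Section III-A develops two estimates that hold on every graph. Section III-B combines them into the main theorem, and Section III-C treats switching graphs.

### A. Energy estimates along the random walk

In this subsection time is scaled so that $\ell=1$. For a signal $x$ on an interval $I=[a,b]$, define
$$[x]_I=\sup_{t\in I}\Big\|\int_a^tH_{t-s}|x(s)|^2ds\Big\|^{1/2},$$
$$\langle x\rangle_I=[x]_I+\sup_{t\in I}\Big\|\int_a^t\Big(\frac{H_{t-s}|x(s)|^2}{1+t-s}\Big)^{1/2}ds\Big\|.$$
Thus $[x]_I^2$ is the expected energy met by a random walk that runs backwards in time from the worst starting point. Both quantities are seminorms. They are monotone in $|x|$ and in $I$, and invariant under a common time shift of $x$ and $I$. We write $[Dx]_I$ for $[\,|Dx|\,]_I$.

For $t\in I$ we have
$$\Big\|\int_a^tH_{t-s}(|x||y|)\,ds\Big\|\le[x]_I[y]_I,\tag{7}$$
$$[(P|x|^2)^{1/2}]_I\le[x]_I,\qquad[Dx]_I\le2[x]_I,\tag{8}$$
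$$\Big\|\int_a^tLH_{t-s}x(s)\,ds\Big\|\le2\langle x\rangle_I.\tag{9}$$
Here (7) is the Cauchy–Schwarz inequality. The bounds (8) follow from (1), because $P$ is stochastic and commutes with $H_t$. For (9), use (2) where $t-s\ge1$. The remaining part of the integral is at most $2[x]_I$, by $\|Lx\|\le2\|x\|$ and (7).

**Lemma III.1.** *Let $w$ and $g$ be continuous on $I=[a,b]$, and suppose that*
$$\dot y=-L(y-w)+g,\qquad|g|\le B\,|D(y-w)|,$$
*where $B\ge0$ and $[B]_I\le\beta\le1/2$. Then*
$$\sup_I\|y\|+[Dy]_I\le C\big(\|y(a)\|+\langle w\rangle_I\big),\tag{10}$$
$$\sup_{t\in I}\|y(t)-H_{t-a}y(a)\|\le C\big(\beta\|y(a)\|+\langle w\rangle_I\big).\tag{11}$$

*Proof.* Put $X=[Dy]_I$, $Y=\sup_I\|y\|$, $W=\langle w\rangle_I$ and $A=\|y(a)\|+W$. By (7) and (8),
$$\Big\|\int_a^tH_{t-s}|g|\,ds\Big\|\le\beta(X+2W).$$
Variation of constants and (9) then give
$$\|y(t)-H_{t-a}y(a)\|\le2W+\beta(X+2W).\tag{12}$$
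In particular $Y\le4A+\beta X$.

Direct expansion gives the identities
$$L|y|^2-2y\cdot Ly=-|Dy|^2,$$
$$(y\cdot Lw)_i=(L(y\cdot w))_i+\sum_jP_{ij}(y_j-y_i)^Tw_j.$$
Hence
$$\Big(\frac d{dt}+L\Big)|y|^2+|Dy|^2\le2L(y\cdot w)+2|Dy|(P|w|^2)^{1/2}+2|y||g|.$$
Evaluate this at time $s$, apply $H_{t-s}$, integrate over $[a,t]$ and discard $|y(t)|^2$. By (7)–(9),
$$\begin{aligned}X^2&\le\|y(a)\|^2+4YW+2XW+2Y\beta(X+2W)\\&\le33A^2+18AX+2\beta^2X^2.\end{aligned}$$
Since $2\beta^2\le1/2$, we obtain $X\le CA$. Together with (12) this proves both claims. ∎

Finite energy does not control $\langle w\rangle_I$ uniformly in $I$, because $(1+t)^{-1/2}$ is not square integrable. We need to know that short intervals carry little energy. On a fixed horizon $[0,T]$, set
$$\rho(a,b)=\Big(\frac{1+b-a}{1+b}\Big)^{1/4},\qquad\|x\|_*=\sup_{0\le a\le b\le T}\frac{[x]_{[a,b]}}{\rho(a,b)}.$$
This is finite for bounded $x$. Note that $\rho\le1$ and $\rho(0,b)=1$.

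**Lemma III.2.** *The following bounds hold.*

i. *$\langle x\rangle_{[a,b]}\le C\rho(a,b)\|x\|_*$ for $0\le a\le b\le T$.*

ii. *Under Assumption II.1 with $\delta\le1$, we have $\|\xi\|_*\le\big(\int_0^Tm^2\big)^{1/2}+2\delta\|\dot u\|_*$.*

*Proof.* See Appendix B. ∎

### B. Transient behaviour on a fixed graph

**Theorem III.1 (Size-independent transient).** *There are absolute constants $c,C>0$ with the following property. Let $(u,r)$ satisfy (6) and Assumptions II.1 and II.2 on $[0,T]$. Put*
$$R=\operatorname{rad}(u(0)),\qquad E=\Big(\ell\int_0^Tm^2\Big)^{1/2},\qquad\bar R=R+E+m(0).$$
*If $\delta\le c$ and $\eta\bar R\le c$, then for all $t\in[0,T]$*
$$\|u(t)-z(t)\|\le C(\delta R+E),\tag{13}$$
$$\|\xi(t)\|\le m(t)+C\delta\bar R,\qquad\|\dot u(t)\|\le C\ell\bar R,\tag{14}$$
$$\|z(t)-e^{-tL}u(0)\|\le C\eta R^2.\tag{15}$$
*In particular, if $m=0$, then $\|r(t)-z(t)\|\le C\delta R$ for as long as the trajectory is defined.*

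For the cost (5), the condition $\eta\bar R\le c$ is automatic.

*Proof.* Scale time so that $\ell=1$. This leaves $\delta$ and $E$ unchanged. Translate all agents, including the virtual one, so that $\|u(0)\|=R$.

Write $F(x)=-Lx+Q(x)$. Assumption II.2 and the Cauchy–Schwarz inequality give
$$|Q(x)-Q(x')|\le\eta\big(|Dx|+|Dx'|\big)|D(x-x')|\tag{16}$$
whenever $\eta\|x\|,\eta\|x'\|\le1/4$. For such $x,x'$, the bound $|Dx|\le2\|x\|$ also gives
$$|F(x)-F(x')|\le2|D(x-x')|.\tag{17}$$

Let $\beta_0\le1/4$ be an absolute constant, to be fixed in Step 2. We first work under the provisional hypothesis
$$\eta\Big(\sup_{[0,T]}\|r\|+[Dr]_{[0,T]}\Big)\le\beta_0,\tag{18}$$
which Step 4 removes. Put
$$S=\|\xi\|_*,\qquad U=\sup_{[0,T]}\|u\|+[Dr]_{[0,T]}.$$
For $h>0$ define the increments
$$y_h(t)=u(t)-u(t-h),\qquad w_h(t)=\xi(t)-\xi(t-h).$$
Since $F$ does not depend on time, $\dot y_h=F(r)-F(r(\cdot-h))$. By (16) and (18), Lemma III.1 applies to $(y_h,w_h)$ on every subinterval of $[h,T]$, with $\beta=2\beta_0$.

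*Step 1: energy.* Apply (10) to $(y,w)=(u,\xi)$ with $B=\eta|Dr|$. By Lemma III.2-i and (8),
$$U\le C(R+S).\tag{19}$$

*Step 2: regularity in time.* Let $\mu(t,h)=h^{1/2}(1+t)^{-1/4}$ and
$$\Omega=\sup_{1\le h\le t\le T}\frac{\|y_h(t)\|}{\mu(t,h)},$$
with $\Omega=0$ if $T<1$. This number is finite. We claim that
$$\Omega\le C(U+S).\tag{20}$$

Fix an admissible pair $(t,h)$, and write $\mu=\mu(t,h)$ and $\sigma=400h^2$. If $1+t\le4\sigma$, then $\mu\ge1600^{-1/4}$, and the quotient is at most $CU$.

Otherwise let $a=t-h-\sigma$. Then
$$a-h\ge(1+t)-2\sigma\ge(1+t)/2.$$
The pairs $(a,h)$ and $(t,2h)$ are therefore admissible, and $\|y_h(a)\|\le2\mu\Omega$. Both $\rho(a,t)$ and $\rho(a-h,t-h)$ are at most $C\mu$, so Lemma III.2-i gives $\langle w_h\rangle_{[a,t]}\le C\mu S$.

By (2),
$$\|(H_{\sigma+h}-H_\sigma)x\|\le h\sigma^{-1/2}\|x\|=\|x\|/20.$$
Applying (11) at the times $t$ and $t-h$, we obtain
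$$\|y_h(t)-y_h(t-h)\|\le\big(\tfrac1{10}+C\beta_0\big)\mu\Omega+C\mu S.$$
Fix $\beta_0$ so that $C\beta_0\le1/10$ in this inequality. The identity
$$2y_h(t)=y_{2h}(t)+\big(y_h(t)-y_h(t-h)\big)$$
and $\mu(t,2h)=\sqrt2\,\mu$ now give
$$\|y_h(t)\|/\mu\le\tfrac12\big(\sqrt2+\tfrac15\big)\Omega+CS.$$
Combining the two cases, $\Omega\le0.9\,\Omega+C(U+S)$. This proves (20).

*Step 3: velocity.* We claim that
$$\|\dot u\|_*\le C(U+\Omega+S).\tag{21}$$
Fix $I=[a,b]\subseteq[0,T]$, and let $h=(1+b-a)^{1/2}$ and $\rho=\rho(a,b)=\mu(b,h)$. If $\rho\ge1/2$, then (17) gives $[\dot u]_I\le2U\le4\rho U$.

Otherwise $1\le h\le h^2<(1+b)/16$, so $a-2h\ge\frac{13}{16}(1+b)$. For $t\in I$,
$$\dot u(t)=\frac{y_h(t-h)}h+\frac1h\int_h^{2h}\dot y_s(t)\,ds.$$
The first term has norm at most $C\rho\Omega/h$. Since $b-a\le h^2$, its seminorm $[\cdot]_I$ is at most $C\rho\Omega$.

For $s\in[h,2h]$ we have $\|y_s(a)\|\le C\rho\Omega$ and, by Lemma III.2-i, $\langle w_s\rangle_I\le C\rho S$. Then (17), (8) and (10) give
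$$[\dot y_s]_I\le2[Dy_s]_I+4[w_s]_I\le C\rho(\Omega+S).$$
Minkowski's integral inequality completes the proof of (21).

*Step 4: closing the loop.* Lemma III.2-ii and (19)–(21) give $S\le E+C\delta(R+S)$. For $\delta\le c$ it follows that
$$S\le C(\delta R+E),\qquad U\le C(R+E).\tag{22}$$
By (17), $\|\dot u\|\le4\|r\|$. Thus (3) gives
$$\sup\|r\|\le U+m(0)+4\delta\sup\|r\|,$$
and so $\sup\|r\|\le C\bar R$. This yields (14). It also shows that the left side of (18) is at most $C\eta\bar R$, which is below $\beta_0/2$ if $c$ is small.

The same argument applies on every shorter horizon on which (18) holds. The left side of (18) is continuous in the horizon, and at horizon zero it is at most $\eta\bar R<\beta_0$. It can therefore never reach $\beta_0$, and (18) holds on $[0,T]$.

*Step 5: comparison.* The pair $(z,z)$ satisfies the hypotheses with zero lag and $m=0$. By Step 4, $z$ exists on $[0,T]$, satisfies (18), and has $[Dz]_{[0,T]}\le CR$. Applying (11) to $(y,w)=(z,0)$ gives (15).

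Finally, by (16), Lemma III.1 applies to $(y,w)=(u-z,\xi)$ with $B=\eta(|Dr|+|Dz|)$. Since $y(0)=0$, we obtain $\|u-z\|\le CS$. Now (22) gives (13). ∎

The theorem can be restarted, which gives convergence. Choose $T_0\ge1/\ell$ such that
$$\operatorname{rad}(e^{-T_0L}x)\le\tfrac14\operatorname{rad}(x)\quad\text{for all }x.$$
Such a time exists whenever the graph has a globally reachable node, for example the virtual agent.

**Corollary III.1.1 (Convergence and disturbances).** *Let (6) and Assumptions II.1 and II.2 hold on $[0,\infty)$, with $m(t)=m_0e^{-kt}+\nu$. Put $\bar\nu=\nu\sqrt{\ell T_0}$. If $\delta\le c$ and $\eta(R+m_0+\bar\nu)\le c$, then*
$$\operatorname{rad}(r(t))\le C\,2^{-t/T_0}(R+m_0)+C\bar\nu\qquad(t\ge0).$$

*Proof.* Let $t_j=jT_0$, $R_j=\operatorname{rad}(u(t_j))$ and
$$m_j=m_0e^{-kt_j}+M\max_i\int_0^{t_j}e^{-k(t_j-s)}|\dot u_i(s)|\,ds.$$
The trajectory restarted at $t_j$ satisfies (3) with $m(t)=m_je^{-kt}+\nu$. On the horizon $T_0$ it has $E\le\sqrt\delta\,m_j+\bar\nu$ and $\bar R\le2(R_j+m_j+\bar\nu)$. Also $e^{-kT_0}\le\delta$.

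As long as $\eta(R_j+m_j+\bar\nu)$ is below an absolute constant, (13)–(15) give
$$\begin{aligned}R_{j+1}&\le\big(\tfrac14+C\eta R_j+C\delta\big)R_j+C\sqrt\delta\,m_j+C\bar\nu,\\ m_{j+1}&\le C\delta(R_j+m_j+\bar\nu).\end{aligned}$$
Hence $R_{j+1}+m_{j+1}\le\frac12(R_j+m_j)+C\bar\nu$. For small $c$, induction preserves the smallness condition and gives
$$R_j+m_j\le2^{-j}(R+m_0)+2C\bar\nu.$$
Theorem III.1 covers the times between the $t_j$. ∎

When the virtual agent is present, $\|r\|\le2\operatorname{rad}(r)$. For $\nu=0$ the corollary then gives convergence to $\tilde r$. Neither the admissible $\delta$ nor the radius $c/\eta$ depends on $N$ or on $T_0$.

We now return to the swarm of [1]. Let $L_G$ be the unweighted Laplacian of $G$, and measure positions from the minimiser of (5).

**Corollary III.1.2 (Assembly and travel).** *Consider unicycles (4) with $k_i\ge k$, arbitrary initial headings, the cost (5) and $u(0)=r(0)$. Suppose that*
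$$\delta=11\epsilon(\gamma_1d_{\max}+\gamma_2)/k\le c.$$
*Write $r_i(0)=p+x_i$ with $\sum_ix_i=0$, and let $\gamma=\gamma_2/(\gamma_1d_{\max}+\gamma_2)$. Then, for every $i$ and all $t\ge0$,*
$$\Big|r_i(t)-e^{-\epsilon\gamma_2t}\Big(p+\big(e^{-\epsilon\gamma_1tL_G}x\big)_i\Big)\Big|\le C\delta\big(\|x\|+\sqrt\gamma\,|p|\big).$$

*Proof.* Subtract $e^{-\epsilon\gamma_2t}p$ from the position and the reference of every real agent. This signal solves the ideal flow, which is linear, so (6) and the lags are unchanged. By Lemma II.1 and $\epsilon\gamma_2\le k/2$, the new variables satisfy (3) with
$$m(t)=2\delta\gamma|p|e^{-\epsilon\gamma_2t}.$$
Thus $R\le\|x\|$ and $E\le\delta\sqrt{2\gamma}\,|p|$ on every horizon. Apply Theorem III.1. ∎

This explains the observation of [1]. Since
$$\|e^{-\epsilon\gamma_1tL_G}x\|\le\sqrt N e^{-\epsilon\gamma_1\lambda_2t}\|x\|,$$
the ideal formation error falls to $\alpha\|x\|$ by the time the swarm has covered a fraction $\gamma_2\ln(\sqrt N/\alpha)/(\gamma_1\lambda_2)$ of its way. Every robot follows this picture up to the stated error.

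Any collision or visibility constraint that the ideal flow meets with a margin of twice that error is therefore met by the robots. Moreover, $|v_i|\le k_i|\xi_i|$ and $|\omega_i|\le2k_i$, so (14) bounds the actuator effort in terms of the same quantities.

### C. Switching graphs

Step 2 used the time invariance of $F$. We now show that the theorem fails without it, and by how much. Consider $N$ agents with
$$\dot u_i=\sum_ja_{ij}(t)(r_j-r_i),\qquad u(0)=r(0),\tag{23}$$
where the weights are measurable, $a_{ij}=a_{ji}\ge0$ and $\sum_ja_{ij}\le\ell$. The ideal flow still satisfies $\|z(t)\|\le\|z(0)\|$.

The weights may depend on the state. Thus (23) also covers, globally, costs built from terms $\varphi_{ij}(|r_i-r_j|)$ in the formation errors, with $\varphi_{ij}'(s)/s$ non-negative and bounded. These terms need not be convex.

For the lower bound we use unicycles with $k_i=k$, so that $\delta=11\ell/k$. A *schedule* is a finite sequence of matchings with edge weight $\ell$, each held for a finite time, after which all agents are isolated. A group of agents *attains* the radius $\varrho$ if some schedule has a solution with $u(0)=r(0)$ and $\|r(0)\|\le1$ in which one agent ends with $|u_i|\ge\varrho$.

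**Lemma III.3.** *There are absolute constants $c,c_1>0$ such that the following holds for $\delta\le c$. If $N_0$ unicycles attain $\varrho>0$, then a group of at most $N_0/\delta$ unicycles attains $(1+c_1\delta)\varrho$.*

*Proof.* See Appendix C. ∎

**Theorem III.2 (Amplification under switching).** *Let $N\ge1/\delta$.*

i. *For each $M$ there are $c_M,C_M>0$ such that, if $\delta\le c_M$, every trajectory of (23) that satisfies Assumption II.1 with $m=0$ obeys*
$$\sup_t\|r(t)\|\le N^{C_M\delta/\ln(1/\delta)}\|r(0)\|.$$

ii. *For $N$ identical unicycles (4) and $\delta\le c$, there are a schedule and a solution of (23) with $r(0)\ne0$ such that*
$$\sup_t\|r(t)\|\ge N^{c\delta/\ln(1/\delta)}\|r(0)\|.$$

*Proof.* For ii, note that one agent attains the radius $1$. Apply Lemma III.3 a total of
$$j=\Big\lfloor\frac{\ln N}{\ln(1/\delta)}\Big\rfloor\ge\frac{\ln N}{2\ln(1/\delta)}$$
times, and leave the unused agents isolated at the origin. One reference ends with modulus at least $(1+c_1\delta)^j$, and the corresponding position converges to it.

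For i, scale time so that $\ell=1$. Define
$$\kappa=\frac k{2M^2}=\frac1{2M\delta},\qquad q=\frac{\kappa\ln\kappa}8.$$
Choose $c_M$ so that $\kappa\ge4$, $q\ge1$ and $2q+\kappa\le\kappa^{3/2}$. Let $V_i$ solve $\dot V_i=-kV_i+M|\dot u_i|$ with $V_i(0)=0$, so that $|\xi_i|\le V_i$. Put
$$\Psi_i=|u_i|^2+\kappa V_i^2,\qquad S_i=|r_i|^2.$$
We show that $\sum_i\Psi_i^{q+1}$ is non-increasing.

The Cauchy–Schwarz and Young inequalities give
$$\begin{aligned}2r_i^T\dot u_i&\le\textstyle\sum_ja_{ij}(S_j-S_i)-|\dot u_i|^2,\\ 2\xi_i^T\dot u_i&\le2V_i^2+\tfrac12|\dot u_i|^2,\\ 2\kappa V_i\dot V_i&\le-2\kappa^2M^2V_i^2+\tfrac12|\dot u_i|^2.\end{aligned}$$
Adding them yields
$$\dot\Psi_i\le\sum_ja_{ij}(S_j-S_i)-\kappa^2V_i^2.$$
Multiply by $\Psi_i^q$ and sum over $i$. By symmetry and $\sum_ja_{ij}\le1$, it suffices to prove, for each pair,
$$(\Psi_i^q-\Psi_j^q)(S_j-S_i)\le\kappa^2\big(\Psi_i^qV_i^2+\Psi_j^qV_j^2\big).\tag{24}$$

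For each agent, $|r_i-u_i|\le V_i$ implies
$$-2\Psi_i^{1/2}V_i-\kappa V_i^2\le S_i-\Psi_i\le\min\big(2\Psi_i^{1/2}V_i,\ \Psi_i/\kappa\big).\tag{25}$$
Inequality (24) is trivial if $\Psi_i=\Psi_j$. Otherwise, by symmetry and homogeneity, we may take $\Psi_i=1$ and $\Psi_j=1-x$ with $0<x\le1$. Then
$$S_j-S_i\le\big(2V_i+\kappa V_i^2-\tfrac x2\big)+\big(\min(2V_j,\tfrac1\kappa)-\tfrac x2\big).$$
Let $\vartheta=1-(1-x)^q\le\min(1,qx)$. For every $V\ge0$,
$$\vartheta\big(2V-\tfrac x2\big)\le2\vartheta V-\frac{\vartheta^2}{2q}\le2qV^2.$$

After multiplication by $\vartheta$, the first bracket therefore contributes at most $(2q+\kappa)V_i^2\le\kappa^2V_i^2$. The second bracket is non-positive if $x\ge2/\kappa$. If $x<2/\kappa$, then $\Psi_j^q\ge e^{-4q/\kappa}=\kappa^{-1/2}$, so it contributes at most $2qV_j^2\le\kappa^2\Psi_j^qV_j^2$. This proves (24).

It follows that $\Psi_i(t)\le N^{1/q}\|r(0)\|^2$. By (25),
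$$\|r(t)\|^2\le(1+1/\kappa)N^{1/q}\|r(0)\|^2.$$
Finally, $1/q\le C_M\delta/\ln(1/\delta)$, and $N\ge1/\delta$ gives $1+1/\kappa\le N^{2M\delta/\ln(1/\delta)}$. ∎

For small $\delta$, the worst-case amplification of a unicycle swarm is thus bounded as $N\to\infty$ if and only if $\delta=O(\ln\ln N/\ln N)$.

## IV. Examples

Identify the plane with $\mathbb C$. Consider robots $\dot r_i=e^{\mathrm i\alpha}b_i$ whose drives are misaligned by an angle $0<\alpha<\pi/2$. With the position controller $b_i=k_0\xi_i$, they satisfy Assumption II.1 with $M=1$ and $k=k_0\cos\alpha$.

First place them on a directed path with weights $\ell$. The transfer function from one position to the next is
$$\frac{\ell K}{s^2+Ks+\ell K},\qquad K=k_0e^{\mathrm i\alpha}.$$
For small $\delta$ its impulse response has integral $1$ and is not real, so its $L^1$ norm exceeds $1$. Every link can amplify, and the product of the link gains grows exponentially with $N$. Nevertheless, for $u(0)=r(0)$, Theorem III.1 gives $\|r(t)\|\le(1+C\delta)\|r(0)\|$. The same holds if the angles vary arbitrarily in $[-\alpha,\alpha]$ across robots and over time.

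Next, command the gradient directly as a velocity, $b=-\epsilon L_Gr$, on the hypercube with $N=2^j$ nodes. The transition matrix is a $j$-fold Kronecker power, with induced maximum norm
$$\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^j,\qquad\zeta=\exp(-2\epsilon te^{\mathrm i\alpha}).$$
The base exceeds $1$ whenever $\zeta$ is not real. The worst-case overshoot is therefore at least a fixed power of $N$, however small $\epsilon$ is. On the same robots and graph, feedback optimisation has overshoot at most $1+C\delta$. Integrating the gradient into a position reference is what makes the difference.

Finally, both terms in (13) have the right order. For a single agent with $\dot u=-r$, $\dot r=(u-r)/\delta$ and $u(0)=r(0)=1$, one finds
$$u(1)-z(1)=-\delta/e+O(\delta^2).$$
On a long directed path with unit weights, let the lags be arbitrary disturbances of size at most $\nu$. Variation of constants shows that the deviation at time $T\ge1$ can approach $\nu\int_0^T\sum_j|\dot\pi_j(t)|\,dt$. This is of order $\nu\sqrt T=E$.

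## V. Conclusions and Future Work

On a fixed graph, one local timescale condition keeps every robot close to the ideal flow for all time, whatever the size and topology of the swarm. For the cost and the robots of [1], this gives a quantitative answer to the question about the transient. On switching undirected graphs, the gain must decrease like $\ln\ln N/\ln N$, and this rate suffices.

We have not optimised the absolute constants, and values suitable for tuning remain to be found. For nonlinear couplings, Theorem III.1 is local and requires isotropic Hessians at the optimum. Its extension to large initial errors is open. The schedules in Theorem III.2-ii are adversarial, and we do not know whether switching caused only by a limited sensing range can produce the same growth.

## References

[1] A. Terpin, S. Fricker, M. Perez, M. Hudoba de Badyn, and F. Dörfler, "Distributed feedback optimisation for robotic coordination," arXiv:2109.14486, 2021.

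[2] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annual Reviews in Control*, 2024.

[3] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Automatic Control*, 2021.

[4] G. Carnevale, N. Mimmo, and G. Notarstefano, "Nonconvex distributed feedback optimization for aggregative cooperative robotics," arXiv:2302.01892.

[5] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," *European Journal of Control*, 2025.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[7] L. Cothren, F. Bullo, and E. Dall'Anese, "Online feedback optimization and singular perturbation via contraction theory," *SIAM J. Control and Optimization*.

[8] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928.

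[9] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automatic Control*, 1996.

[10] J. Monteil, G. Russo, and R. Shorten, "On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," arXiv:1801.07564.

[11] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Systems Letters*, 2018.

[12] S. Xie, G. Russo, and R. H. Middleton, "Scalability in nonlinear network systems affected by delays and disturbances," arXiv:2006.07422.

[13] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, 1965.

[14] L. Paunonen and D. Seifert, "Asymptotics for infinite systems of differential equations," *SIAM J. Control and Optimization*, 2017.

[15] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," *IEEE Trans. Control of Network Systems*; see also "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226.

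[16] S. Campanato, "Equazioni paraboliche del secondo ordine e spazi $\mathcal L^{2,\theta}(\Omega,\delta)$," *Annali di Matematica Pura ed Applicata*, 1966.

[17] H. Koch and D. Tataru, "Well-posedness for the Navier–Stokes equations," *Advances in Mathematics*, 2001.

[18] R. Tevzadze, "Solvability of backward stochastic differential equations with quadratic growth," *Stochastic Processes and their Applications*, 2008.

[19] A. Marchaud, "Sur les dérivées et sur les différences des fonctions de variables réelles," *J. Mathématiques Pures et Appliquées*, 1927.

[20] A. Cialdea and V. Maz'ya, "Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients," *J. Mathématiques Pures et Appliquées*, 2005.

## Appendix

### A. Proof of Lemma II.1

We omit the agent index except on $k_i$. Where $\xi\ne0$, let $\dot u_\parallel$ and $\dot u_\perp$ be the components of $\dot u$ along and across $\xi$. From (4),
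$$\frac d{dt}|\xi|=-k_i|\xi|\cos^2\phi+\dot u_\parallel,\qquad\dot\phi=-k_i\sin\phi+\frac{\dot u_\perp}{|\xi|}.\tag{26}$$
Let $V=|\xi|e^{-\cos\phi}$, with $V=0$ at $\xi=0$. This function is locally Lipschitz in $(\xi,\theta)$, so it is absolutely continuous along solutions. Where $\xi\ne0$,
$$\dot V=-k_iV+e^{-\cos\phi}(\dot u_\parallel+\dot u_\perp\sin\phi)\le-kV+\sqrt2\,e\,|\dot u|.$$
At almost every time with $\xi=0$ we have $\dot V=0$, so the inequality holds there too. Integrate it, and use $|\xi|/e\le V\le e|\xi|$ and $\sqrt2\,e^2<11$. ∎

### B. Proof of Lemma III.2

For i, fix $t\in[a,b]$. Split the integral in $\langle x\rangle_{[a,b]}$ into the pieces $2^j\le1+t-s<2^{j+1}$, where $j\ge0$ and $2^j\le1+t-a$. Let $a_j=\max(a,1+t-2^{j+1})$. By the Cauchy–Schwarz inequality, the $j$-th piece is at most
$$\sqrt{\ln2}\,[x]_{[a_j,t]}\le\Big(\frac{2^{j+1}}{1+t}\Big)^{1/4}\|x\|_*.$$
The sum of these terms is at most $C\rho(a,t)\|x\|_*$, and $\rho(a,t)\le\rho(a,b)$.

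For ii, let $0\le a<b\le T$. Since $m$ is non-increasing,
$$\int_a^bm^2\le\frac{b-a}b\int_0^bm^2\le\rho(a,b)^2\int_0^Tm^2.$$
This bounds the contribution of the first term of (3).

Extend $\dot u$ by zero to negative times. For $0\le\sigma\le b$ we have $1+b\le(1+\sigma)(1+b-\sigma)$, and hence
$$[\dot u(\cdot-\sigma)]_{[a,b]}=[\dot u]_{[\max(a-\sigma,0),\,b-\sigma]}\le(1+\sigma)^{1/4}\rho(a,b)\|\dot u\|_*.$$
For $\sigma>b$ the left side vanishes. By Minkowski's integral inequality, the second term of (3) contributes at most
$$M\int_0^\infty e^{-k\sigma}(1+\sigma)\,d\sigma\;\|\dot u\|_*=\delta(1+1/k)\|\dot u\|_*.$$
Since $\ell=1$, we have $k=M/\delta\ge1$, and the claim follows. ∎

### C. Proof of Lemma III.3

A unicycle that is pulled inwards can first move outwards, because it moves along its heading. We let one agent collect many such excursions.

Scale time so that $k=1$ and $\delta=11\ell$, and identify the plane with $\mathbb C$. The closed loop commutes with translations, rotations and dilations. After a dilation we may assume $\varrho=1$. By rotating and shrinking the given solution, a group of $N_0$ agents can then *deliver* an isolated agent whose reference is any prescribed point of the closed unit disc. Disjoint groups do so independently. It suffices to reach the modulus $1+c_1\delta$ with at most $1/\delta$ delivered agents. All constants implied by $O(\cdot)$ below are absolute.

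*Isolated agents.* An isolated agent has a constant reference, and its lag tends to zero. If the lag is zero, we choose $\omega=0$. Otherwise let $\psi=\arg\xi$. By (4) and (26),
$$\dot\phi=-\sin\phi,\qquad\dot\psi=\sin\phi\cos\phi,$$
so $\psi+\sin\phi$ is constant. If $\phi\ne\pi$ modulo $2\pi$, the heading therefore converges to
$$\psi+\sin(\psi-\theta),\tag{27}$$
evaluated at the moment of isolation. If $\phi=\pi$, the heading is constant. In all cases there is a limiting heading.

*Pulses.* Take an isolated agent with reference $u^0$, $|u^0|\le2$, and limiting heading $\theta^0$. Take a second agent delivered at $p$, and let $0<s\le1$. Wait until both lags are at most $\ell s^2$ and the first heading is within $s$ of $\theta^0$. Then link the two agents for time $s$.

We always have $\frac d{dt}|\xi|\le|\dot u|$, $|\dot r|\le|\xi|$ and $|\dot\theta|\le2$. During the pulse, $|\dot u|=O(\ell)$ and $|\xi|=O(\ell s)$ for both agents. At its end, the first agent therefore has
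$$r=u^0+O(\ell s^2),\qquad u=u^0+\ell s(p-u^0)+O(\ell s^2),\qquad\theta=\theta^0+O(s).\tag{28}$$

*Preparing a helper.* Let $\theta^*=\pi-\frac12$. Deliver an agent at $1$, and let $\theta^0$ be its limiting heading. The map $\psi\mapsto\psi+\sin(\psi-\theta^0)$ is continuous and strictly increasing. The image of $(\frac\pi2,\frac{3\pi}2)$ under this map contains $(\frac\pi2+1,\frac{3\pi}2-1)$, and hence contains $\theta^*$.

Choose $\psi\in(\frac\pi2,\frac{3\pi}2)$ whose image is as close to $\theta^*$ as desired, with $\psi-\theta^0\ne\pi$ modulo $2\pi$. The unit disc contains a point $p\ne1$ with $\arg(p-1)=\psi$. Apply a sufficiently short pulse with an agent delivered at $p$. By (27) and (28), the result is a *helper* whose reference and limiting heading are arbitrarily close to $1$ and $\theta^*$.

*One excursion.* Let $d=e^{-\mathrm i/2}-1$, so that $|d|\le\frac12$ and $\arg d=\frac{3\pi}2-\frac14$. Let $\hat r$ be the position of an isolated unicycle with $\hat r(0)=0$, reference $d$ and initial heading $\theta^*$. Then
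$$\operatorname{Re}\dot{\hat r}(0)=|d|\cos\big(\tfrac\pi2+\tfrac14\big)\cos\theta^*>0.$$
Fix $t_1\in(0,1]$ such that $J=\operatorname{Re}\int_0^{t_1}\hat r\,dt>0$. On $[0,t_1]$ we have $|\hat r|\le\frac12$, and the lag of this solution is at least $|d|/e$.

Suppose that an isolated agent, the *collector*, has its reference within $\ell s^2$ of $1$. Wait until its lag is at most $\ell s^2$. Prepare a helper with reference within $\ell s^2$ of $1$ and limiting heading within $s$ of $\theta^*$. Give the helper a pulse of length $s$ with an agent delivered at $e^{-\mathrm i/2}$. Immediately afterwards, link the helper to the collector for time $t_1$.

Use the coordinates $\zeta\mapsto(\zeta-1)/(\ell s)$, in which the dynamics are unchanged. By (28), the helper starts this last phase with
$$r=O(s),\qquad u=d+O(s),\qquad\theta=\theta^*+O(s).$$
The collector starts with $r,u=O(s)$. All positions stay bounded during the phase, so both references move at speed $O(\ell)$. The position of the collector thus remains $O(s+\ell)$. The system (4) is smooth away from $\xi=0$, so Grönwall's inequality shows that the position of the helper is $\hat r+O(s+\ell)$.

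In the original coordinates, the reference of the collector is therefore displaced by
$$\Delta=\ell^2s\Big(\int_0^{t_1}\hat r\,dt+O(s+\ell)\Big).$$
Fix $s\le1/44$ as a sufficiently small absolute constant. For all $\ell\le s$ we then have
$$\operatorname{Re}\Delta\ge\tfrac12J\ell^2s,\qquad|\Delta|\le\ell^2s.$$

*Collecting.* Deliver the collector at $1$, and repeat the excursion $K=\lfloor s/\ell\rfloor$ times with fresh agents. The total displacement is at most $K\ell^2s\le\ell s^2$, so the hypothesis on the collector holds each time. Since $K\ge s/(2\ell)$, its final reference has real part at least
$$1+\tfrac14Js^2\ell=1+c_1\delta,\qquad c_1=Js^2/44.$$
Each excursion uses three delivered agents. The total is $3K+1\le4s/\ell\le1/\delta$. ∎
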